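# Testing for Differences between Populations of Gaussian Graphical Models: A Sharp Threshold in Scan Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group studies of brain connectivity compare Gaussian graphical models (GGMs) that are dense but are expected to differ in few edges. Tests designed for this setting give every subject in a group the same network. We remove that assumption. Each subject has its own $p\times p$ precision matrix, drawn from an arbitrary unknown law on well-conditioned matrices, and the disease adds a small sparse matrix of rank at most $r$. We observe $m_1$ samples from each control and $m_2$ from each of $n$ patients, far too few to estimate any individual network. We prove that one inequality decides what can be learned. If $m_1+m_2>r$, all edge differences have simultaneous confidence intervals of width $O(\sqrt{\log p/n})$, which is optimal even for identical subjects. If $m_1+m_2\le r$, the smallest detectable change in an edge lies between two powers of $1/\log n$, however many controls are recruited. With two more samples than the threshold requires, we obtain an asymptotically normal debiased estimator in any fixed dimension. When both scan lengths exceed $r$, we obtain exact finite-sample tests.

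## 1 Introduction

A functional connectome records which brain regions remain correlated once all other regions are accounted for. It is usually described by the precision matrix of a GGM fitted to fMRI volumes. Clinical studies ask which edges differ between patients and controls, and they need a significance level with the answer. Belilovsky, Varoquaux and Blaschko [1] singled out three features of this problem: the networks need not be sparse, their difference is sparse and small, and patients are scarcer than controls. They used these features to build confidence intervals from a debiased fused lasso.

The problem has a fourth feature, which is that no two people have the same network. Available methods either (a) treat all volumes of a group as draws from one model [1, 9, 12, 19, 20], or (b) estimate one network per subject and compare the estimates [16, 18]. The first approach can report a change on an edge that has changed in nobody (Section 4.1). The second needs each network to be estimable, which for an unstructured network takes more volumes than regions. To our knowledge, the question behind [1] has therefore remained open. Is sparsity of the difference enough to compare two *populations* of dense networks?

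We answer this question in a shift model. Baseline precision matrices vary across subjects according to an unknown law, and the disease adds the same sparse matrix $\Delta$ to each of them. The number of volumes per subject, or scan length, stays fixed while the number of subjects grows. The answer is yes exactly when

$$\text{control scan length}+\text{patient scan length}>\text{largest allowed rank of }\Delta .$$

Above this threshold, variability between subjects costs only a constant factor. With one volume fewer, the number of patients needed to detect a change of size $\rho$ is exponential in a power of $1/\rho$. The threshold does not involve the number of regions. Longer scans of controls compensate, volume for volume, for short scans of patients, whereas additional controls do not.

Section 2 reviews earlier work. Section 3 states the threshold, with the estimator in Section 3.1, the obstruction in Section 3.2 and significance tests in Section 3.3. Section 4 works through examples. Proofs are in the appendices.

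## 2 Background and Related Work

**Direct Difference Estimation.** Zhao, Cai and Li [20] estimate a sparse difference of dense precision matrices from the identity $\Sigma_1\Delta\Sigma_2=\Sigma_1-\Sigma_2$. Liu et al. [13] use the ratio of the two densities, which depends on the baseline network only through a normalizing constant. Edge-level tests follow by bias correction, in the manner of the debiased lasso [10]. They have been developed for nodewise regressions [1, 19], density ratios [12] and, recently, spectral densities [9]. All these methods assume one network per group. Under heterogeneity the identity of [20] fails for the group covariances, and the normalizing constant differs between subjects.

**Subject-Level Nuisance Parameters.** Varoquaux et al. [18] and Narayan and Allen [16] model variability between subjects, starting from individual network estimates. With fixed scan lengths the individual networks become incidental parameters [17], and the model is a semiparametric mixture [11]. Bonhomme [3] gives a general method for seeking moment conditions that hold for every mixing law. Chamberlain [5] shows that parametric rates can be impossible in closely related panel models. Our estimator follows the moment-condition idea. Here, however, no subject is seen under both conditions, and the random effect is an entire matrix.

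**Tools.** Unbiased estimation of a function of a normal variance by a power series goes back at least to Finney [7]. Our lower bound uses the operators of Cayley's determinantal identity for symmetric matrices [4, 6], together with standard elliptic theory [2, 8, 15]. The new observation is that the two groups divide the roots of Cayley's polynomial between them.

## 3 Difference Estimation across Populations

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the entrywise norms.

There are $n$ patients and $n_1\ge n$ controls. Each subject independently draws an unobserved $p\times p$ matrix $\Theta\sim G$. Given $\Theta$, we observe independent volumes

$$x_1,\dots,x_{m_1}\sim N(0,\Theta^{-1})\ \ \text{(control)},\qquad y_1,\dots,y_{m_2}\sim N\big(0,(\Theta+\Delta)^{-1}\big)\ \ \text{(patient)}. \tag{1}$$

The law $G$ is any probability measure on $\{K^{-1}I\preceq\Theta\preceq KI\}$. The difference belongs to

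$$\mathcal D=\{\Delta=\Delta^T:\ \text{at most } s \text{ rows are nonzero},\ \operatorname{rank}\Delta\le r,\ \|\Delta\|\le\delta\}.$$

Taking $r=s$ simply says that at most $s$ unknown regions are affected. Taking $G$ to be a point mass gives the two-GGM model of [1].

We measure difficulty in two ways, both uniformly over $G$ and $\Delta\in\mathcal D$.

- The *simultaneous width* $w^*$ is the infimum of $w$ such that some estimator satisfies $\|\hat\Delta-\Delta\|_\infty\le w$ with probability at least $1-\alpha$.
- The *detection limit* $\rho^*$ is the infimum of $\rho$ such that some level-$\alpha$ test of $H_0:\Delta_{12}=0$ has power at least $1-\alpha$ whenever $|\Delta_{12}|\ge\rho$.

Thresholding $\hat\Delta_{12}$ shows that $\rho^*\le2w^*$.

**Theorem 1.** *Fix $K>1$, $m_1,m_2\ge1$, $2\le r\le s$ and $0<\alpha\le1/4$. There is $\delta_0(K,s)>0$ with the following property. For each $0<\delta\le\delta_0$ there are $c,C>0$ such that, for all large $n$, all $n_1\ge n$ and all $s\le p\le e^{\sqrt n}$:*

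*(a) if $m_1+m_2>r$, then*
$$c\sqrt{\frac{\log p}{n}}\le w^*\le C\sqrt{\frac{\log p}{n}}\,;$$

*(b) if $m_1+m_2\le r$, then*
$$\frac{c}{(\log n)^{m_1+m_2}}\le\rho^*\le2w^*\le\frac{C}{\log n}.$$

Thus $\Delta$ is identifiable in both regimes, and it is the rate that jumps. The proof, completed in Appendix C, rests on the next two subsections. Throughout, $\delta_0\le1/(64K)$.

### 3.1 Debiasing by Reweighting Volumes

Let $\varphi_\Omega$ be the centred Gaussian density with precision $\Omega$. For a unit vector $u$ and $\sigma^2=u^T\Omega^{-1}u$,

$$\varphi_{\Omega+\lambda uu^T}(x)=(1+\lambda\sigma^2)^{1/2}\,e^{-\lambda\langle u,x\rangle^2/2}\,\varphi_\Omega(x). \tag{2}$$

The exponential factor is known. The prefactor depends on the subject and cannot be estimated consistently. It can, however, be estimated *without bias* from a single volume. Define

$$M_j(t)=\sum_{k\ge0}\binom{j/2}{k}\frac{t^k}{(2k-1)!!},\qquad N(t)=\sum_{k\ge0}\frac{(-t)^k}{(2k+1)!!},$$

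where $(-1)!!=1$. For $m$ volumes and $B=\sum_{l=1}^k\lambda_lu_lu_l^T$, with orthonormal $u_l$ and $k<m$, put

$$W_B=\prod_{l=1}^k M_{m-l}\big(\lambda_l\langle u_l,x_l\rangle^2\big)\exp\Big(-\frac{\lambda_l}{2}\sum_{t>l}\langle u_l,x_t\rangle^2\Big).$$

Write $\mathbb E_\Omega$ for expectation under independent volumes with precision $\Omega$.

**Proposition 1.** *Let $\Omega\succeq I/(2K)$, and let $\|B\|$ and $|\lambda|$ be at most $\delta\le1/(64K)$. For every $h$ that is square-integrable under $\Omega$,*

$$\mathbb E_\Omega\big[W_B\,h(x_{k+1},\dots,x_m)\big]=\mathbb E_{\Omega+B}\,h(x_{k+1},\dots,x_m). \tag{3}$$

*For a single volume $x$ and a unit vector $u$,*

$$\mathbb E_\Omega\big[N(\lambda\langle u,x\rangle^2)\,xx^T\big]u=(\Omega+\lambda uu^T)^{-1}u. \tag{4}$$

By (3), we can move a subject's unknown network by a matrix of rank $k$ at the price of $k$ volumes. By (4), one further rank is free if we only need the covariance in that direction. This lets us move controls forwards and patients backwards until they meet.

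Let $\Delta^\circ=\sum_{l=1}^q\lambda_lu_lu_l^T\in\mathcal D$ be a candidate of rank $q$. Write $x$ and $y$ for the last volume of a control and of a patient. We define a statistic $Z_1$ for each control, a statistic $Z_2$ for each patient, and a projector $\Pi$.

*Case $q\le m_1+m_2-2$.* Split the spectral terms as $\Delta^\circ=B_1+B_2$, with fewer than $m_i$ terms in $B_i$. Set

$$Z_1=W_{B_1}\,xx^T,\qquad Z_2=W_{-B_2}\,yy^T,\qquad\Pi=I. \tag{5}$$

*Case $q=m_1+m_2-1$.* For each $l$, split $\Delta^\circ-\lambda_lu_lu_l^T=B_{1l}+B_{2l}$ in the same way. Set

$$Z_1=\sum_lW_{B_{1l}}N(\lambda_l\langle u_l,x\rangle^2)\,xx^Tu_lu_l^T,\qquad Z_2=\sum_lW_{-B_{2l}}\,yy^Tu_lu_l^T,\qquad\Pi=\sum_lu_lu_l^T. \tag{6}$$

In both cases $\mathbb EZ_1=\mathbb EZ_2$ when $\Delta^\circ=\Delta$, whatever $G$ may be. Otherwise the discrepancy is close to $\Gamma(\Delta-\Delta^\circ)\Pi$, where

$$\Gamma(D)=\mathbb E_G[\Theta^{-1}D\,\Theta^{-1}].$$

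Algorithm 1 solves this estimating equation by successive corrections. Since the weights have heavy tails, every mean is estimated entrywise by a median of means. The constant $a$, the number of rounds $T$ and the batch sizes are given in Appendix A.

> **Algorithm 1: Population Difference Estimation by Reweighting**
>
> 1. Discard volumes until $m_1+m_2=r+1$, keeping $m_1,m_2\ge1$.
> 2. Take a first batch of subjects from a group with at least two volumes $v,v'$ per subject. Estimate the mean of the linear map $D\mapsto vv^TDv'v'^T$ and call the result $\hat\Gamma$. Set $\Delta^{(0)}=0$.
> 3. For $t=0,\dots,T-1$, with $\rho_t=2^{-t}\delta$:
>    - Let $\lambda uu^T$ be the $r$-th largest spectral term of $\Delta^{(t)}$ in absolute value. If $|\lambda|\le a\rho_t$, set $\Delta^\circ=\Delta^{(t)}-\lambda uu^T$. Otherwise set $\Delta^\circ=\Delta^{(t)}$.
>    - On fresh subjects, compute an estimate $\hat Z$ of $\mathbb EZ_1-\mathbb EZ_2$, using (5) or (6).
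>    - Let $\Delta^{(t+1)}$ minimize $\|\hat Z-\hat\Gamma(\Delta'-\Delta^\circ)\Pi\|_\infty$ over $\Delta'\in\mathcal D$ with $\|\Delta'-\Delta^{(t)}\|\le\rho_t$.
> 4. Return $\hat\Delta=\Delta^{(T)}$.

**Proposition 2.** *Let $m_1+m_2>r\ge2$ and $\delta\le\delta_0(K,s)$. For all $n$, $p$ and $\alpha\le1/4$, with probability at least $1-\alpha$,*
$$\|\hat\Delta-\Delta\|\le C(K,s)\sqrt{\log(p/\alpha)/n}.$$

### 3.2 Short Scans Hide Differences

When $m_1+m_2\le r$, the two groups can no longer be made to meet. The next result shows that no other construction can succeed, because a change in $\Delta$ can be imitated by a change in the population.

**Proposition 3.** *Let $d=m_1+m_2$. Let $\Theta_0$ and $\Delta$ be any positive definite $d\times d$ matrices, and put $H=\Theta_0+\Theta_0\Delta^{-1}\Theta_0$. For every neighbourhood of $\Theta_0$ there are $c_0,c_1>0$ with the following property. For all large integers $L$ and $\epsilon=c_0L^{-d}$, there are laws $G,G'$ supported in the neighbourhood such that, under $(G,\Delta)$ and $(G',\Delta+\epsilon H)$:*

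- *the data of a control have exactly the same distribution;*
- *the data of a patient have distributions within total variation distance $e^{-c_1L}$.*

The obstruction is thus present around every baseline network, and for any fixed positive amount of variability between subjects.

Its source is a family of differential operators $\mathcal P_z$, acting on functions of $\Theta$ and polynomial of degree $d$ in $z$. At $m_2$ values of $z$ the operator annihilates the characteristic functions of a control's data. At $m_1$ other values it does the same for a patient. These $d$ values are just enough to interpolate the family. Interpolation produces a drift and a diffusion, each of which is the sum of a part invisible in controls and a part invisible in patients. We then take a population in which this drift and diffusion balance a shift in the direction $H$. Appendix B gives the proof.

### 3.3 Edge Discovery with Significance

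Proposition 2 controls the family-wise error over all edges, but its constant is conservative. Longer scans give tests whose critical values come from the data.

**A debiased estimator.** Suppose $m_1+m_2\ge r+3$. Run Algorithm 1 with $\alpha=1/n$ on half of each group. On the other half, compute (5) at $\Delta^\circ=\hat\Delta$. Choose the split so that one group retains two volumes $v,v'$, and let $W$ be the weight for that group. Let $\hat J$ be the average over that group of the maps $D\mapsto W\operatorname{sym}(vv^TDv'v'^T)$ on symmetric matrices. With bars denoting sample means, set

$$\tilde\Delta=\hat\Delta+\hat J^{-1}(\bar Z_1-\bar Z_2).$$

Let $\hat\sigma_{ij}$ be the unpooled two-sample standard error of the values $[\hat J^{-1}Z_1]_{ij}$ and $[\hat J^{-1}Z_2]_{ij}$.

**Proposition 4.** *For fixed $p$ and $\delta\le\delta_0$, uniformly over $G$ and $\Delta\in\mathcal D$,*
$$(\tilde\Delta_{ij}-\Delta_{ij})/\hat\sigma_{ij}\ \Rightarrow\ N(0,1),\qquad\hat\sigma_{ij}=O_P(n^{-1/2}).$$

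**An exact test.** Permuting subjects between groups is exact for the hypothesis $\Delta=0$. To test $\Delta=\Delta^\circ$, write $\Delta^\circ=U_1U_1^T-U_2U_2^T$ in terms of its positive and negative parts. Suppose that $U_i$ has fewer than $m_i$ columns, which holds when both scan lengths exceed the rank.

For a subject of group $i$ with $m_i\times p$ data matrix $X$, draw an independent standard Gaussian matrix $\Xi$ and form $Y=XU_i+\Xi$. Using $Y$ only, choose a unit vector $w$ with $w^TY=0$, and replace the subject by the vector $X^Tw$. Pair the $n$ patients with $n$ controls. From the resulting vectors form $V_k=\tilde x_k\tilde x_k^T-\tilde y_k\tilde y_k^T$. Compare $\|\sum_kV_k\|_\infty$ with its distribution under random sign changes of the $V_k$.

**Proposition 5.** *This test has level $\alpha$ for every $n$ and $p$, and for every $G$ for which (1) is defined.*

*Suppose further that $\Theta$ and $\Theta+\Delta$ have spectra in $[1/K,K]$, that $\|\Delta^\circ\|\le K$, and that $2\le p\le e^{\sqrt n}$. If $\Delta-\Delta^\circ$ has $b\ge1$ nonzero entries, the test has power at least $1-\alpha$ whenever*
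$$\|\Delta-\Delta^\circ\|_F\ge C(K,\alpha)\sqrt{b\log p/n}.$$

Here the effect need not be small, and the sparsity may grow with $n$. If $\min(m_1,m_2)>r$, inverting the test over all candidates of rank at most $r$ gives a finite-sample confidence set for $\Delta$, and hence for every edge.

## 4 Examples

### 4.1 Pooling Creates False Edges

Let $p=3$ and $\Delta=\delta e_3e_3^T$. Give each subject one of the two baseline covariances

$$\Theta^{-1}=\begin{pmatrix}1&0&\pm\frac12\\0&1&\pm\frac12\\\pm\frac12&\pm\frac12&1\end{pmatrix}$$

with equal probability. The pooled covariance of the controls is $I$.

Put $\gamma=\delta/(1+\delta)$. By the Sherman–Morrison formula, the pooled covariance of the patients is block diagonal, with blocks $I_2-\frac\gamma4\mathbf 1\mathbf 1^T$ and $1-\gamma$. The $(1,2)$ entry of its inverse is $\delta/(4+2\delta)$. A consistent comparison of the pooled precision matrices will therefore detect a change on edge $(1,2)$, of the same order as the true effect. Yet this edge has changed in no subject.

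### 4.2 Study Designs

**One observation per subject.** Here $m_1+m_2=2$. A change confined to two regions already falls under Theorem 1(b).

**Short patient scans.** One volume per patient gives the parametric rate exactly when each control contributes at least $r$ volumes. With $r-1$ volumes per control, the rate is logarithmic even if the distribution of the control data is known exactly.

**Focal effects.** If all changed entries lie in the rows and columns of $h$ regions, then $\operatorname{rank}\Delta\le2h$. A combined scan length of $2h+1$ suffices. The number of other regions involved affects only $\delta_0$ and the constants.

## 5 Conclusions

A small sparse difference between two populations of dense GGMs can be inferred at the parametric rate without estimating any subject's network and without modelling how the networks vary. This is possible exactly when the two scan lengths add up to more than the rank allowed for the difference. Otherwise the best achievable accuracy is polylogarithmic.

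We have not determined the exact power of the logarithm in Theorem 1(b), or the rate at the threshold for large effects. We have also not optimized the dependence on $s$ of the constants or of the running time. Finally, like [1], we treat volumes as independent. Finding the threshold for autocorrelated scans is a natural next step.

## A Analysis of the Reweighted Estimator

**Proof of Proposition 1.** We have $(2k-1)!!\ge k!$ and $|\binom{j/2}{k}|\le2^j$. Hence $|M_j(t)|\le2^je^{|t|}$ and $|N(t)|\le e^{|t|}$. It follows that

$$|W_B|\le2^{m^2}\bar W,\qquad\bar W=\exp\Big(\delta\sum_{l,t}\langle u_l,x_t\rangle^2\Big),\qquad\mathbb E_\Omega\bar W^8\le(1-32\delta K)^{-km/2}\le2^{km/2}. \tag{7}$$

This envelope justifies the uses of Fubini's theorem below.

If $z\sim N(0,\sigma^2)$, then $\mathbb Ez^{2k}=(2k-1)!!\,\sigma^{2k}$. For $|\lambda|\sigma^2<1$, the binomial series therefore gives

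$$\mathbb EM_j(\lambda z^2)=(1+\lambda\sigma^2)^{j/2}.$$

Integrate the left side of (3) over $x_1$. This produces the factor $(1+\lambda_1u_1^T\Omega^{-1}u_1)^{(m-1)/2}$. By (2), this factor and the first exponential in $W_B$ change the precision of $x_2,\dots,x_m$ to $\Omega+\lambda_1u_1u_1^T$. Repeat the step for $x_2,\dots,x_k$. All intermediate precisions are at least $I/(4K)$, so $|\lambda_l|\sigma^2\le1/16$ at every step. This proves (3).

For (4), put $z=\langle u,x\rangle$. Then $\mathbb E[x\mid z]=z\,\Omega^{-1}u/\sigma^2$, so $\mathbb E[xz^{2k+1}]=(2k+1)!!\,\sigma^{2k}\Omega^{-1}u$. Summing the series gives $\Omega^{-1}u/(1+\lambda\sigma^2)$, which equals $(\Omega+\lambda uu^T)^{-1}u$. ∎

In the rest of this appendix $m_1+m_2=r+1\le s+1$, and constants depend only on $K$ and $s$.

**Lemma 1.** *The entries of $Z_1$ and $Z_2$ have fourth moments at most $C$, and*
$$\|\mathbb EZ_1-\mathbb EZ_2-\Gamma(\Delta-\Delta^\circ)\Pi\|\le C\delta\|\Delta-\Delta^\circ\|.$$

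*Proof.* The moment bound follows from the Cauchy–Schwarz inequality and (7), with $\bar W$ formed from all $q$ eigenvectors of $\Delta^\circ$.Put $D=\Delta-\Delta^\circ$. In case (5), Proposition 1 and the resolvent identity give

$$\mathbb EZ_1-\mathbb EZ_2=\mathbb E_G\big[(\Theta+\Delta^\circ-B_2)^{-1}D\,(\Theta+\Delta-B_2)^{-1}\big]. \tag{8}$$

In case (6), the $l$-th summand is the same expression with $B_{2l}$ in place of $B_2$, multiplied on the right by $u_lu_l^T$. Each inverse is within $4K^2\delta$ of $\Theta^{-1}$, which proves the claim. ∎

We use the following property of the median of means [14]. Given $b\ge C\log(1/\beta)$ independent copies of a variable with variance at most $v$, it estimates the mean to within $C\sqrt{v\log(1/\beta)/b}$ with probability at least $1-\beta$.

Since $r\ge2$, one group has two volumes per subject. The map in step 2 has mean $\Gamma$ for controls, and mean within $C\delta$ of $\Gamma$ for patients. Take $C\delta^{-2}\log(p/\alpha)$ subjects in the first batch and apply a union bound over the $p^4$ coefficients. With probability at least $1-\alpha/2$,

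$$\|\hat\Gamma(D)-\Gamma(D)\|_\infty\le C\delta\|D\|\quad\text{for all symmetric $D$ with at most $2s$ nonzero rows.} \tag{9}$$

**Lemma 2.** *There are $a,\delta_0,c>0$ with the following property. Suppose that $\delta\le\delta_0$, that (9) holds, that $\|\Delta^{(t)}-\Delta\|\le\rho_t$, and that*
$$\nu:=\|\hat Z-(\mathbb EZ_1-\mathbb EZ_2)\|_\infty\le c\rho_t .$$
*Then $\|\Delta^{(t+1)}-\Delta\|\le\rho_t/2$.*

*Proof.* Write $\rho=\rho_t$, $D=\Delta^{(t+1)}-\Delta$ and $Q=I-\Pi$, and take $a\ge2$. Eigenvectors of $\Delta^{(t)}$ with nonzero eigenvalue are supported on its nonzero rows. Hence $\Delta^\circ\in\mathcal D$, and right multiplication by $\Pi$ increases $\|\cdot\|_\infty$ by a factor of at most $\sqrt s$.

We have $\|\Delta-\Delta^\circ\|\le2a\rho$. By Lemma 1 and (9), the feasible point $\Delta$ has objective value at most $\nu+C\delta a\rho$, and so does the minimizer. Subtracting, and using (9) with $\|D\|\le2\rho$, gives

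$$\|\Gamma(D)\Pi\|_\infty\le2\nu+C\delta a\rho. \tag{10}$$

Next we show that

$$\|QDQ\|\le2\rho/(a-1). \tag{11}$$

In case (5) we have $Q=0$. In case (6), $\Delta^{(t)}$ has exactly $r$ nonzero eigenvalues, all larger than $a\rho$ in absolute value. For any feasible $\Delta'$, the block $\Pi\Delta'\Pi$ is then invertible on the range of $\Pi$, with inverse of norm at most $1/((a-1)\rho)$. Since $\operatorname{rank}\Delta'\le r$, the Schur complement of this block vanishes:

$$Q\Delta'Q=Q\Delta'\Pi\,(\Pi\Delta'\Pi)^{-1}\,\Pi\Delta'Q.$$

As $\|Q\Delta'\Pi\|\le\rho$, we get $\|Q\Delta'Q\|\le\rho/(a-1)$. Applying this to $\Delta$ and to $\Delta^{(t+1)}$ proves (11).

Because $D$ and $\Gamma(D)$ are symmetric,

$$K^{-2}\|D\|_F^2\le\langle D,\Gamma(D)\rangle=\langle(I+Q)D\Pi,\Gamma(D)\Pi\rangle+\langle QDQ,\Gamma(D)\rangle.$$

The matrices $(I+Q)D\Pi$ and $QDQ$ have at most $3s$ nonzero rows and columns. So (10) and (11) yield

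$$\|D\|\le C\big(\nu+\delta a\rho+\rho/(a-1)\big).$$

Choose $a$ large, and then $\delta_0$ and $c$ small. ∎

**Proof of Proposition 2.** In round $t$, use $C\rho_t^{-2}(\log(p/\alpha)+T-t)$ fresh subjects from each group. Conditionally on the past, $\nu\le c\rho_t$ except with probability $\alpha2^{t-T-1}$. These probabilities sum to at most $\alpha/2$. By induction with Lemma 2, $\|\hat\Delta-\Delta\|\le\rho_T$ with probability at least $1-\alpha$.

All batches together use at most $C'\rho_T^{-2}\log(p/\alpha)$ subjects per group. Take the largest $T$ for which this number is at most $n$. If there is no such $T\ge0$, the estimator $\hat\Delta=0$ already satisfies the stated bound. ∎

## B Analysis of Short Scans

We prove Proposition 3. The change of variables $x\mapsto\Delta^{1/2}x$ reduces it to the case $\Delta=I$ and $H=\Theta_0+\Theta_0^2$. Constants in this appendix may depend on $d$, $\Theta_0$ and the neighbourhood, but not on $L$.

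### B.1 Operators That Neither Group Can See

Put $\Lambda=I+\Theta^{-1}$. A control then has covariance $\Lambda-I$, and a patient has covariance $I-\Lambda^{-1}$. For fixed vectors $\xi_t$, the characteristic functions of their data are

$$\exp\Big(-\tfrac12\sum_{t\le m_1}\xi_t^T(\Lambda-I)\xi_t\Big)\qquad\text{and}\qquad\exp\Big(-\tfrac12\sum_{t\le m_2}\xi_t^T(I-\Lambda^{-1})\xi_t\Big).$$

Viewed as functions of $\Lambda$ or of $\Theta$, we call these *functions of type 1* and *of type 2*. The constant $1$ is of both types.

Let $\partial$ be the symmetric matrix of operators with entries $\partial/\partial\Lambda_{aa}$ on the diagonal and $\frac12\partial/\partial\Lambda_{ab}$ off it. For symmetric $S$ we have $\det(\partial)e^{\operatorname{tr}S\Lambda}=\det(S)e^{\operatorname{tr}S\Lambda}$. Define

$$\mathcal P_zF=\det(\Lambda)^{1-z}\det(\partial)\big[\det(\Lambda)^zF\big].$$

**Lemma 3.** *The operator $\mathcal P_{-j/2}$ annihilates functions of type 1 for integers $0\le j<m_2$. It annihilates functions of type 2 for integers $m_2\le j<d$.*

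*Proof.* Recall the Gaussian integral

$$\det(\Lambda)^{-1/2}e^{\xi^T\Lambda^{-1}\xi/2}=(2\pi)^{-d/2}\int e^{\xi^Tw-w^T\Lambda w/2}\,dw.$$

Let $F$ be of type 1, and use this formula $j$ times with $\xi=0$. It expresses $\det(\Lambda)^{-j/2}F$ as an integral of exponentials $e^{\operatorname{tr}S\Lambda}$ with $\operatorname{rank}S\le m_1+j<d$.

Let $F$ be of type 2. Use the formula once for each $\xi_t$, and $j-m_2$ further times with $\xi=0$. Now $\operatorname{rank}S\le j<d$.

In both cases $\det S=0$, and Gaussian decay allows differentiation under the integral. ∎

Say that an operator $\mathcal R$ *splits at order $k$* if $\mathcal R=\mathcal R_1+\mathcal R_2$, where each $\mathcal R_i$ is a differential operator of order at most $k$, has analytic coefficients, and annihilates functions of type $i$.

**Lemma 4.** *The derivative $\mathcal E$ along the vector field $-(\Theta+\Theta^2)$ splits at order $d$. There is also a second-order operator $\mathcal L$, with positive definite principal symbol and $\mathcal L1=0$, that splits at order $d+1$.*

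*Proof.* Conjugation by $\det(\Lambda)^z$ turns $\partial$ into $\partial+z\Lambda^{-1}$. Thus

$$\mathcal P_z=\det(\Lambda)\det(\partial+z\Lambda^{-1})=z^d+\sum_{k=1}^dz^{d-k}A_k.$$

Here $A_k$ has order at most $k$. Its symbol of order $k$ is the coefficient of $z^{d-k}$ in $\det(zI+\Lambda S)$.

The operator $F\mapsto\mathcal P_zF-F\,\mathcal P_z1$ has degree at most $d-1$ in $z$. By Lemma 3 applied to the constant $1$, it equals $\mathcal P_z$ at the $d$ points $z=-j/2$, $0\le j<d$. By Lagrange interpolation, each of its coefficients

$$A_k'F=A_kF-F\,A_k1$$

is a linear combination of the operators $\mathcal P_{-j/2}$. By Lemma 3 again, each $A_k'$ splits at order $d$.

The operator $A_1'=\operatorname{tr}(\Lambda\partial)$ is the derivative along $\dot\Lambda=\Lambda$. In terms of $\Theta$ this field is $\dot\Theta=-\Theta\Lambda\Theta=-(\Theta+\Theta^2)$. So $A_1'=\mathcal E$.

Put $\mathcal L=\mathcal E^2-2A_2'$. It annihilates constants, and its principal symbol is $\operatorname{tr}(\Lambda S\Lambda S)$, which is positive for $S\neq0$. Splitting $A_2'$ and the right-hand factor of $\mathcal E^2$ splits $\mathcal L$ at order $d+1$. ∎

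### B.2 A Stationary Population

From now on we use $\Theta$ as the coordinate, and a star denotes the formal adjoint with respect to Lebesgue measure. We need two standard facts about second-order elliptic operators.

**(F1)** [2, Sections 2.3–2.4] Let $\mathcal S$ be uniformly elliptic on a Euclidean space, with smooth coefficients and no term of order zero. Suppose that a smooth $V\ge0$ tends to infinity and satisfies $\mathcal SV\le C_0-V$. Then there is a smooth probability density $f$ with $\mathcal S^*f=0$ and $\int Vf\le C_0$.

**(F2)** Let $f\ge0$ solve a homogeneous linear uniformly elliptic equation with analytic coefficients on the unit ball. Then $|\nabla^kf(0)|\le(Ck)^kf(0)$ for all $k\ge1$. The constant depends only on the dimension, the ellipticity, and a bound for the coefficients on a fixed complex neighbourhood of the ball. This combines Harnack's inequality [8, Theorem 8.20] with the interior analytic estimates of [15].

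Let $\mathbb B_k$ be the Frobenius ball of radius $k\eta$ around $\Theta_0$. Choose $\eta$ so that the closure of $\mathbb B_5$ lies in the given neighbourhood and consists of positive definite matrices. Let $\partial_H$ be the derivative in the constant direction $H$, and put

$$\mathcal R=\mathcal E+L^{-1}\mathcal L.$$

**Lemma 5.** *For large $L$ there is a smooth probability density $f$ on the space of symmetric matrices such that*

$$\partial_Hf=\mathcal R^*f\ \text{ on }\mathbb B_4,\qquad\int_{\mathbb B_1^c}f\le Ce^{-cL},\qquad|\nabla^kf|\le(CkL)^kf\ \text{ on }\mathbb B_3\text{ for all }k\ge1. \tag{12}$$

*Proof.* The operator $\partial_H+\mathcal R$ is the sum of $L^{-1}\mathcal L$ and the drift $H-\Theta-\Theta^2$. With $D=\Theta-\Theta_0$ and $\Theta\succ0$,

$$\langle H-\Theta-\Theta^2,D\rangle=-\|D\|_F^2-\operatorname{tr}\big(D^2(\Theta+\Theta_0)\big)\le-\|D\|_F^2.$$

Take a smooth cutoff $0\le\zeta\le1$ that equals $1$ on $\mathbb B_4$ and is supported in $\mathbb B_5$. Define

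$$\mathcal S=\zeta\,(\partial_H+\mathcal R)+(1-\zeta)\big(L^{-1}\nabla\!\cdot\!\nabla-\langle D,\nabla\rangle\big).$$

For $V=\exp(\kappa L\|D\|_F^2)$ with a small fixed $\kappa>0$,

$$\frac{\mathcal SV}{V}\le C\kappa(1+\|D\|_F)+C\kappa^2L\|D\|_F^2-2\kappa L\|D\|_F^2\le C-\kappa L\|D\|_F^2.$$

Since $(C+1-u)e^u\le e^C$ for all $u$, we get $\mathcal SV\le e^C-V$. Now (F1) gives a density $f$. The first assertion follows from $\partial_H^*=-\partial_H$, and the second from Markov's inequality applied to $V$.

For the third, fix $\Theta_1\in\mathbb B_3$ and use the variable $L(\Theta-\Theta_1)$. In this variable, $L^{-1}\mathcal S^*f=0$ satisfies the assumptions of (F2), uniformly in $\Theta_1$ and in large $L$. Scaling back gives the bound. ∎

### B.3 From an Infinitesimal Shift to Two Populations

Let $\epsilon=c_0L^{-d}$ with $c_0$ small. Since $d\ge2$, we have $\epsilon L^2\le c_0$. The bound (12) with $k=1$ shows that, within $\mathbb B_3$, $f$ changes by a bounded factor over distances $O(1/L)$.

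**Step 1: a finite shift.** Define the averaging operator $\mathcal AF(\Theta)=\int_0^1F(\Theta-t\epsilon H)\,dt$. It satisfies

$$F-F(\cdot-\epsilon H)=\epsilon\,\partial_H\mathcal AF,\qquad(1-\mathcal A)F(\Theta)=\epsilon\int_0^1(1-t)\,\partial_HF(\Theta-t\epsilon H)\,dt.$$

Iterate the second identity $k\le L$ times. All points involved are within $O(1/L)$ of $\Theta$. So for small $c_0$, (12) gives on $\mathbb B_2$

$$|(1-\mathcal A)^kf|\le(C\epsilon kL)^kf\le4^{-k}f\quad(1\le k\le L),\qquad|\epsilon\,\partial_H(1-\mathcal A)^Lf|\le4^{-L}f.$$

Put $g=\sum_{k=0}^{L-1}(1-\mathcal A)^kf$, so that $\mathcal Ag=f-(1-\mathcal A)^Lf$. On $\mathbb B_2$ we obtain

$$\tfrac23f\le g\le\tfrac43f,\qquad|g(\cdot-\epsilon H)-g+\epsilon\,\partial_Hf|\le4^{-L}f. \tag{13}$$

**Step 2: invisible corrections.** Let $\chi$ be smooth, equal to $1$ on $\mathbb B_1$ and compactly supported in $\mathbb B_2$. Use Lemma 4 to write $\mathcal R=\mathcal R_1+\mathcal R_2$ with $\mathcal R_i=\mathcal E_i+L^{-1}\mathcal L_i$. Set

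$$h_i=\epsilon\,\mathcal R_i^*(\chi f).$$

These functions have three properties.

1. Integration by parts gives $\int h_iF=0$ for every $F$ of type $i$. In particular $\int h_i=0$. By uniqueness of Fourier transforms, adding a multiple of $h_i$ to the mixing density leaves the law of the data in group $i$ unchanged when $\Delta=I$.
2. They vanish outside $\mathbb B_2$. By (12) and the orders in Lemma 4, $|h_i|\le C\epsilon L^df\le f/2$ for small $c_0$.
3. On $\mathbb B_1$ we have $h_1+h_2=\epsilon\,\partial_Hf$, by (12).

**Step 3: the populations.** Let $g_0=g\mathbf 1_{\mathbb B_2}$ and $z_0=\int g_0$. By (12) and (13), $z_0\ge1/2$ for large $L$. Give $G$ the density $(g_0-h_1)/z_0$ and $G'$ the density $g_0/z_0$. By (13) and properties 1 and 2, both are probability laws on $\mathbb B_2$. By property 1, they give the same law to a control.

A patient under $(G',I+\epsilon H)$ has the law obtained from the shift $I$ and the mixing density $g_0(\cdot-\epsilon H)/z_0$. By property 1, a patient under $(G,I)$ has the law obtained from the shift $I$ and the signed mixing density $(g_0-h_1-h_2)/z_0$. Their total variation distance is therefore at most

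$$\int\big|g_0(\cdot-\epsilon H)-g_0+h_1+h_2\big|.$$

On $\mathbb B_1$ the integrand is at most $4^{-L}f$, by (13) and property 3. Outside $\mathbb B_1$ each of its four terms is at most $Cf$. By (12), the integral is at most $4^{-L}+Ce^{-cL}\le e^{-c_1L}$. This proves Proposition 3. ∎

## C Proof of Theorem 1

**Upper bound in (a).** This is Proposition 2.

**Lower bound in (a).** Let $G$ be the point mass at $I$. Compare $\Delta=0$ with the uniform mixture of the alternatives

$$\Delta=\epsilon\,(e_{2j-1}e_{2j}^T+e_{2j}e_{2j-1}^T),\qquad j\le\lfloor p/2\rfloor,\qquad\epsilon^2=\frac{\log p}{16m_2n}.$$

These belong to $\mathcal D$ for large $n$. Their likelihood ratios are independent under $\Delta=0$. For one volume, each has second moment $(1-\epsilon^2)(1-4\epsilon^2)^{-1/2}\le e^{2\epsilon^2}$.

The $\chi^2$ divergence of the mixture is thus at most $(p^{1/8}-1)/\lfloor p/2\rfloor\le1/4$. So the total variation distance is at most $1/4$. An estimator of width below $\epsilon/2$ would distinguish the two hypotheses with total error at most $2\alpha\le1/2$, which is impossible.

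**Lower bound in (b).** Let $d=m_1+m_2\le r$. On the first $d$ regions take

$$\Delta=\tfrac\delta2I_d,\qquad\Theta_0=I_d+\tau(e_1e_2^T+e_2e_1^T).$$

Choose $\tau>0$ so small that the spectrum of $\Theta_0$ lies strictly between $1/K$ and $K$. Let the other regions be independent standard Gaussians in both groups. Then $H_{12}=\tau+4\tau/\delta>0$.

Apply Proposition 3 with $L=\lceil2c_1^{-1}\log n\rceil$. For large $n$, both $\Delta$ and $\Delta+\epsilon H$ belong to $\mathcal D$. The two complete data sets are within total variation distance $ne^{-c_1L}\le1/n$, for any number of controls. The first satisfies $H_0$, while in the second the edge $(1,2)$ has changed by at least $c(\log n)^{-d}$. Every level-$\alpha$ test has power at most $\alpha+1/n$ against it.

**Upper bound in (b).** Keep one volume per subject, and let $P_1,P_2$ be its laws in the two groups. For every $\Theta$,

$$\varphi_{\Theta+\Delta}(x)=\det(I+\Theta^{-1}\Delta)^{1/2}e^{-x^T\Delta x/2}\varphi_\Theta(x),$$

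and the determinant lies in $[2^{-r},2^r]$.

Let $L\ge1$. For a set $A$ of at most $2s$ regions and $i,j\in A$, possibly equal, put $v=\sqrt L(e_i+e_j)$ and

$$R=\{x:\ |x_k-v_k|\le L^{-1/2}\text{ for all }k\in A\}.$$

If $A$ contains the nonzero rows of $\Delta$, then $|x^T\Delta x-v^T\Delta v|\le C$ on $R$. Hence

$$\big|2\log\big(P_1(R)/P_2(R)\big)-v^T\Delta v\big|\le C_0. \tag{14}$$

Every such box has probability at least $e^{-C_1L}$ in both groups. Take $L=(\log n)/(4C_1)$, so that this bound is $n^{-1/4}$. There are at most $Cp^{2s}$ boxes, and $\log p\le\sqrt n$. By Chernoff's bound, with probability tending to one, all empirical frequencies are within a factor of $2$ of their means.

Choose any $\hat\Delta\in\mathcal D$ that satisfies the empirical version of (14), with constant $C_0+2\log4$, for all boxes whose set $A$ contains its nonzero rows. On the event above, $\Delta$ is one such choice. Taking $A$ to be the union of the two row sets gives $|v^T(\hat\Delta-\Delta)v|\le C$ for all $i,j\in A$. Therefore $\|\hat\Delta-\Delta\|_\infty\le C/L$. ∎

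## D Analysis of the Tests

**Proof of Proposition 4.** Condition on the first half of the subjects. Put $D=\Delta-\hat\Delta$ and

$$J(S)=\mathbb E_G\big[(\Theta+B_1)^{-1}S(\Theta+B_1)^{-1}\big].$$

The spectrum of $J$ is bounded away from $0$ and $\infty$. By Proposition 2, $\|D\|=O_P(\sqrt{\log n/n})$. By (8), $\mathbb EZ_1-\mathbb EZ_2=J(D)+O(\|D\|^2)$. By (3) and (7), $\hat J=J+O_P(\sqrt{\log n/n})$. Therefore

$$\tilde\Delta-\Delta=J^{-1}\big[(\bar Z_1-\mathbb EZ_1)-(\bar Z_2-\mathbb EZ_2)\big]+O_P(\log n/n).$$

Entry $(i,j)$ of the main term is a difference of two independent centred sample means. Before centring, the summands have the form $W\,v^TSv$, where $v$ is the last volume, $S$ is symmetric and $c\le\|S\|_F\le C$. They have bounded fourth moments by (7).

As a function of the volumes, such a summand is continuous and vanishes at the origin. It is not identically zero, because $W=1$ at the origin. So its variance given $\Theta$ is positive. By (7), this variance is continuous in the precision matrix, in $S$ and in the pairs $(\lambda_l,u_l)$. These range over a compact set, so the variance is bounded below uniformly.

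The Berry–Esseen theorem now applies uniformly. The fourth-moment bound and the consistency of $\hat J$ make $\hat\sigma_{ij}$ consistent in ratio, and Slutsky's lemma completes the proof. ∎

**Proof of Proposition 5.** Consider a subject of group $i$ with precision $\Omega$. Given $Y$, the rows of $X$ are independent Gaussians with covariance $(\Omega+U_iU_i^T)^{-1}$, and

$$\mathbb E[X\mid Y]=YU_i^T(\Omega+U_iU_i^T)^{-1}.$$

Since $w^TY=0$ and $w$ is a unit vector, $X^Tw\sim N(0,(\Omega+U_iU_i^T)^{-1})$.

With $D=\Delta-\Delta^\circ$, the new precision is $\Theta+U_1U_1^T$ for a control and $\Theta+U_1U_1^T+D$ for a patient. If $D=0$, all $2n$ vectors are independent and identically distributed. The $V_k$ are then independent and symmetrically distributed, so the sign-change test has level $\alpha$.

For the power, both new precisions have spectra in $[1/K,2K]$. The resolvent identity gives $\langle\mathbb EV_k,D\rangle\ge\|D\|_F^2/(4K^2)$. Since $\|D\|_1\le\sqrt b\,\|D\|_F$, some entry of $\mathbb EV_k$ has absolute value at least $\|D\|_F/(4K^2\sqrt b)$. By Chebyshev's inequality for that entry, with probability at least $1-\alpha/2$,

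$$\Big\|\sum_kV_k\Big\|_\infty\ge\frac{n\|D\|_F}{4K^2\sqrt b}-C\sqrt n.$$

Given the subjects' precisions, Gaussian concentration bounds the $\ell_4$ norm of each coordinate across subjects by $C(n^{1/4}+\sqrt{\log p})\le Cn^{1/4}$. This holds for all coordinates at once with probability at least $1-\alpha/2$. On that event, $\sum_k(V_k)_{ij}^2\le Cn$ for all $i,j$. Hoeffding's inequality and a union bound then show that the critical value is at most $C\sqrt{n\log p}$. Comparing the two bounds proves the claim. ∎
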